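# Persistence diagrams of scalar fields under geometric noise of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on an unknown $d$-dimensional manifold is sampled at random points. The positions carry additive noise of unknown law and arbitrary fixed size. Any fixed proportion below one of the positions and of the values is replaced by outliers of unknown law. We show that the persistence diagram of a generic $C^s$ function can still be estimated at a polynomial rate if and only if $s\ge d/2$, and we determine the optimal exponent. On surfaces the rate is $n^{-1/2}$. In contrast, for $d\ge2$ the function itself cannot be estimated at any polynomial rate, even if the manifold and the noise are known. The upper bounds follow from a Hölder stability theorem for the diagram with respect to the law of the corrupted data.

## 1 Introduction

A fleet of drifting buoys reports the temperature of the sea. The thermometers are accurate, but the positions are off by as much as the width of the currents to be mapped, and nobody knows how these errors are distributed. Moreover, in most reports the position or the temperature is meaningless. How precisely can the warm and cold spots, and their prominence, be determined?

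Formally, we want the persistence diagram of a function $f:M\to\mathbb R$ on a submanifold $M\subset\mathbb R^D$, given corrupted pairs (position, value). Buchet, Chazal, Dey, Fan, Oudot and Wang [3] gave guarantees for this problem with outliers in both entries. They need the geometric noise level to be a small fraction of the reach of $M$, and good values to form a local majority. Their error bound is the sum of a functional term and a term proportional to the geometric noise level, so it does not vanish as the sample grows.

Their motivating example, a bone-shaped curve, has exact values and Gaussian noise on the positions. It shows how geometric noise turns into functional noise. Yet a persistence diagram is invariant under homeomorphisms of the domain, so it is not clear that errors in position must limit its accuracy. We show that for generic smooth fields they need not.

**Contributions.** We consider Morse functions of class $C^s$, $s>2$, with distinct critical values. The position noise is independent of the sample point and may be much larger than $M$. Position and value fail independently, and a failed reading is replaced by a draw from an arbitrary unknown law. Valid values have an independent error of size at most $\delta$. Finally, an adversary rewrites a fraction $\varepsilon$ of the $n$ observations. Set
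$$
\sigma=\min\Big(s,\frac{s+d-2}2\Big),\qquad \theta=1-\frac{d-2}{2\sigma}\ \ (d\ge2),\qquad\theta=2\ \ (d=1).\tag{1}
$$
Theorems 5.2 and 6.3 show that the minimax error in bottleneck distance is as follows.

| Smoothness | Minimax error |
|---|---|
| $s>d-2$ (always true for $d\le4$) | $\delta+(n^{-1/2}+\varepsilon)^{\theta}$, up to constants |
| $d/2\le s\le d-2$ | $\delta+(n^{-1/2}+\varepsilon)^{\theta+o(1)}$ |
| $s<d/2$ | larger than every power of $1/n$, even if $\delta=\varepsilon=0$ |

Thus the size of the geometric noise and the failure rates affect only the constants. In every dimension, $\theta\to1$ or $\theta\ge 1$ as $s\to\infty$. At $s=d/2$ the exponent drops abruptly from $2/d$ to $0$. For smooth enough fields, a polynomial rate also survives any bounded number of outlier populations, each with its own law of positions and its own law of values.

The upper bound has three steps.

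1. Each critical point creates a singularity in the distribution of the values, and moving the points cannot blur it (Section 3).
2. The dependence between positions and values determines the field up to translation. This tells us how the critical values are paired (Section 4).
3. The two facts together give the stability theorem, and hence an estimator (Section 5).

Section 6 contains the lower bounds. Our results concern sample complexity: the constants come from a compactness argument, and we do not claim that the estimator is efficient.

**Related work.** Scalar field analysis under bounded noise goes back to Chazal, Guibas, Oudot and Skraba [6]. Both [6] and [3] use deterministic sampling conditions and cover all Lipschitz functions. We assume randomness and genericity in exchange for consistency under large noise, so our results do not contain theirs.

With exact positions, minimax rates for diagrams were obtained by Bubenik, Carlsson, Kim and Luo [2]. Henneuse [14] argues that a diagram should sometimes be strictly easier to estimate than its function, and proves that the Hölder rates persist for piecewise continuous signals. Under Gaussian position noise of fixed size, the known rates are logarithmic for regression functions [9] and for manifolds [12]. The homology of $M$, a discrete invariant, can be recovered when the noise law is known [1].

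Identifiability under unknown additive noise was proved by Schennach and Hu [17] and by Gassiat, Le Corff and Lehéricy [11]. The corresponding rates for supports are again logarithmic [4]. These works allow general additive noise on the values, but do not treat outliers that replace the signal. From [11] we take the idea of comparing analytic Fourier transforms near the origin.

The singularities of step 1 are those of van Hove [18]. Locating a singularity with an oscillating test function is a standard technique in change-point estimation [13, 16]. Passing from a modulus of continuity to a robust estimator follows Donoho and Liu [8].

## 2 Preliminaries

Fix $D>d\ge1$, $s>2$ and $L\ge1$. Constants $c,C>0$ depend on these and on fixed auxiliary choices, and subscripts indicate further dependence. The class $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being Hölder with exponent $s+1-\lceil s\rceil$. We write $\mu\varphi=\int\varphi\,d\mu$ and $\widehat S(z)=\int e^{iz\cdot x}dS(x)$.

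**Fields.** For $x\in M$, let $\Psi_x$ parametrize $M$ as a graph over the ball of radius $1/(4L)$ in $T_xM$, with $\Psi_x(0)=x$.

**Definition 2.1.** The class $\mathcal F=\mathcal F(s,L)$ consists of the *fields* $(M,f,\mu)$ with the following properties.

- (F1) $M\subset B(0,L)$ is a compact $d$-dimensional submanifold without boundary, of reach at least $1/L$. The probability measure $\mu$ has a density $\rho\ge1/L$ on $M$.
- (F2) For all $x$, the norms $\|\Psi_x-x\|_{C^s}$, $\|f\circ\Psi_x\|_{C^s}$ and $\|\rho\circ\Psi_x\|_{C^{s-1}}$ are at most $L$.
- (F3) At each point, either $|\nabla f|\ge1/L$ or all eigenvalues of the Hessian have modulus at least $1/L$. The values at distinct critical points differ by at least $1/L$.

Every smooth Morse function with distinct critical values on a smooth closed submanifold, sampled with a smooth positive density, gives such a field for some $L$.

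**Persistence.** $\operatorname{Dgm}f$ denotes the diagram of the sub-level sets of $f$ in all degrees, infinite bars included, over a fixed coefficient field. Let $d_B$ be the bottleneck distance and $\bar d_B=\min(1,d_B)$. On a common domain, $d_B(\operatorname{Dgm}f,\operatorname{Dgm}f')\le\|f-f'\|_\infty$ [7].

**Lemma 2.2.** *Every sequence in $\mathcal F$ has a subsequence converging to a triple $(M,f,\mu)$, where $M$ is a closed $C^2$ manifold, $f$ satisfies (F3) and $\mu$ has a positive density. The laws of $(X_n,f_n(X_n))$, $X_n\sim\mu_n$, converge weakly, the diagrams converge in $d_B$, and limits of critical points are critical.*

*Proof.* Cover $M_n$ by a bounded number of charts and apply the Arzelà–Ascoli theorem. The charts and functions converge in $C^2$, and the densities converge uniformly. The reach bound passes to the limit [10, Theorem 4.13]. Hence $M$ is embedded, and the nearest-point projection $M_n\to M$ is a diffeomorphism for large $n$. Transported by it, $f_n$ converges uniformly to $f$, so the diagrams converge.

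The first part of (F3) passes to the limit. Each critical point of $f$ is therefore nondegenerate and is a limit of critical points of $f_n$. This gives the second part. ∎

The next observation is standard; compare the lemma on critical distances in [5].

**Lemma 2.3.** *If two fields in $\mathcal F$ have diagrams at distance less than $1/(2L)$, this distance equals $|f'(p')-f(p)|$ for some critical points $p$ of $f$ and $p'$ of $f'$.*

*Proof.* By Morse theory, the finite endpoints of the bars are exactly the critical values. Every bar has length at least $1/L$, so an optimal matching sends no bar to the diagonal. ∎

**Sampling conditions.** Let $X\sim\mu$, $\xi\in\mathbb R^D$ and $\eta\in\mathbb R$ be independent, with
$$\Pr(|\xi|\le L)\ge3/4,\qquad|\eta|\le\delta .$$
Every law of $\xi$ satisfies the first condition for some $L$.

**Definition 2.4.** Let $Y=X+\xi$ with probability $\pi_1$, and otherwise let $Y$ be drawn from a law $G$. Let $V=f(X)+\eta$ with probability $\pi_2$, and otherwise let $V$ be drawn from a law $W$. All these choices are independent, and $\pi:=\pi_1\pi_2\ge1/L$. We call the law of $(Y,V)$ a *$\delta$-sensor law* of the field.

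More generally, a *$(k,\delta)$-law* of the field is a probability measure
$$
P=\pi\operatorname{Law}(X+\xi,f(X)+\eta)+\sum_{j=1}^kG_j\otimes W_j,\tag{2}
$$
where $\pi\ge1/L$ and the $G_j,W_j$ are arbitrary finite positive measures.

A sensor law is a $(3,\delta)$-law. Nothing is assumed about $G$ and $W$. For instance, $G$ may be carried by a second manifold that is sampled more densely than $M$, and $W$ may be concentrated near a critical value.

We compare laws through
$$
\Delta_z(P,P')=\sup_t\Big|\int e^{iz\cdot y}\mathbf 1_{v\le t}\,d(P-P')(y,v)\Big|,\qquad \Delta=\Delta_0+\int_{|z|\le1}\Delta_z\,dz .
$$
The pseudometric $\Delta$ is at most a constant times the total variation distance. Integration by parts gives
$$
\Big|\int e^{iz\cdot y}g(v)\,d(P-P')\Big|\le(\|g\|_\infty+\|g'\|_1)\,\Delta_z.\tag{3}
$$

## 3 Critical values and the distribution of values

Fix an integer $J\ge s+d$, and let $\|\varphi\|$ be the $C^{2J}$ norm on $B(0,2L)$. For $\kappa\in C_c^\infty((1,2))$, define the Schwartz functions
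$$
K(t)=\int\kappa(\lambda)e^{i\lambda t}d\lambda,\qquad K_j(t)=\int\kappa(\lambda)\lambda^{-d/2-j}e^{i\lambda t}d\lambda .
$$
Put $\varrho(b)=b^\sigma$, except that $\varrho(b)=b^\sigma\log(1/b)$ when $s=d-2$. Fix a smooth function $0\le\chi\le1$, supported in the open unit ball and equal to $1$ near $0$.

The following lemma is a stationary phase expansion for finitely smooth fields. Its remainder dictates the exponent $\theta$.

**Lemma 3.1.** *For a field in $\mathcal F$, a smooth $\varphi:\mathbb R^D\to\mathbb C$, $u\in\mathbb R$ and $0<b<1/2$,*
$$
\int K\Big(\frac{f-u}b\Big)\varphi\,d\mu=\sum_{p\ \mathrm{critical}}\ \sum_{j=0}^{J-1}A_{p,j}(\varphi)\,b^{d/2+j}K_j\Big(\frac{f(p)-u}b\Big)+E,\tag{4}
$$
*with $|E|\le C\|\varphi\|\varrho(b)$.*

*Here $A_{p,j}(\varphi)$ does not depend on $\kappa,u,b$. It is a combination of derivatives of $\varphi$ at $p$ of order at most $2j$, with bounded coefficients, and those of order $2j$ have norm at least $c$. In particular $|A_{p,0}(\varphi)|\ge c|\varphi(p)|$.*

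*If $s<d-2$ and $\varphi=\chi((\cdot-p)/\tau)$, with $p$ critical and $\tau$ small, then*
$$|E|\le\big(C\tau^{d-2-s}+C_\tau b^{(d-2-s)/2}\big)b^s.\tag{5}$$

*Proof.* All moments of $K$ vanish. Taylor's formula therefore gives, for all $u$ and $b>0$,
$$
\Big|\int K\Big(\frac{t-u}b\Big)g(t)\,dt\Big|\le Cb^s\|g\|_{C^{s-1}}.\tag{6}
$$
Assume first that $\|\varphi\|=1$. Use a partition of unity to isolate neighborhoods of the critical points, of a small fixed radius $r_0$.

*Regular part.* Away from the critical points $|\nabla f|\ge c$, by (F2), (F3) and the inverse function theorem. So $f$ is locally one coordinate of a $C^s$ chart. Integrating out the other coordinates shows that this part of $f_*(\varphi\mu)$ has a density bounded in $C^{s-1}$. By (6), it contributes $O(b^s)$.

*Polynomial model.* In the chart $\Psi=\Psi_p$ at a critical point, the integral is
$$\int K\big((F(x)-u)/b\big)\,\varphi(\Psi(x))\,w(x)\,\zeta(x)\,dx.$$
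Here $F=f\circ\Psi$, $w\in C^{s-1}$ is the density of $\mu$ in the chart, and $\zeta$ is a smooth cutoff equal to $1$ near $0$.

Replace $F,\Psi,w$ by their Taylor polynomials $\tilde F,\tilde\Psi,\tilde w$ at $0$, of degrees $\lceil s\rceil-1$, $\lceil s\rceil-1$ and $\lceil s\rceil-2$. Since $s>2$, $\tilde F$ has the same Hessian as $F$ at $0$, and it has no other critical point on $\operatorname{supp}\zeta$. The stationary phase theorem [15, Theorem 7.7.5] gives, for $\lambda\ge1$,
$$
\int e^{i\lambda\tilde F}\varphi(\tilde\Psi)\tilde w\zeta\,dx=e^{i\lambda f(p)}\sum_{j<J}A_{p,j}(\varphi)\lambda^{-d/2-j}+O(\lambda^{-J}).
$$
The top-order part of $A_{p,j}$ is a nonzero constant times $w(0)|\det F''(0)|^{-1/2}\langle F''(0)^{-1}\partial,\partial\rangle^j$. Replacing $\lambda$ by $\lambda/b$ and integrating against $\kappa(\lambda)e^{-i\lambda u/b}$ yields the sum in (4), with error $O(b^J)$.

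*Cost of the replacement.* On the ball $|x|\le2\sqrt b$, the two integrands differ by $O(|x|^s/b+|x|^{s-1})$. This ball contributes $O(b^{(s+d-2)/2})$.

Split the rest smoothly into dyadic shells $|x|\asymp r$, with $\sqrt b\le r\le 2r_0$, and substitute $x=ry$. The phases become $F_r(y)=(F(ry)-F(0))/r^2$ and its analogue $\tilde F_r$. On the unit shell, $\tilde F_r$ has bounded derivatives and its gradient is bounded below, while $\|F_r-\tilde F_r\|_{C^s}\le Cr^{s-2}$. The model amplitude $\tilde a_r$ is bounded in $C^{2J}$, and the true amplitude satisfies $\|a_r-\tilde a_r\|_{C^{s-1}}\le Cr^{s-1}$.

We claim that the densities of $(F_r)_*(a_r\,dy)$ and $(\tilde F_r)_*(\tilde a_r\,dy)$ differ by $O(r^{s-2})$ in $C^{s-1}$. To see this, work locally in smooth coordinates in which $\tilde F_r=y_1$. The map $\Theta=(F_r,y_2,\dots,y_d)$ and its inverse are $\mathrm{id}+O(r^{s-2})$ in $C^s$. Since $\tilde a_r$ is smooth,
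$$\big\|(a_r\circ\Theta^{-1})|\det D\Theta^{-1}|-\tilde a_r\big\|_{C^{s-1}}\le Cr^{s-2}.$$
Integrating over $y_2,\dots,y_d$ proves the claim.

By (6) with bandwidth $b/r^2$, the shell contributes at most
$$Cr^d\,(b/r^2)^s\,r^{s-2}=Cb^sr^{d-2-s}.\tag{7}$$
Summing over dyadic $r$ gives $O(\varrho(b))$.

*Localized $\varphi$.* Now let $\varphi=\chi((\cdot-p)/\tau)$. Only the inner ball at $p$ and the shells with $r\le C\tau$ contribute. On these shells the amplitude bounds hold uniformly in $\tau$, because $(\Psi(ry)-p)/\tau$ is bounded in $C^s$ and differs from its model by $O(r^s/\tau)=O(r^{s-1})$. Summing (7) gives the first term of (5). The inner ball and the stationary phase remainder give the second. ∎

## 4 Geometric noise and outliers

### 4.1 Identifiability

No smoothness is needed in this subsection. Call $(M,f,\mu)$ a *continuous field* if $\mu$ is a probability measure with compact support $M\subset\mathbb R^D$, the function $f$ is continuous and attains its minimum at a single point, and $f_*\mu$ has no atoms. The limits in Lemma 2.2 are continuous fields.

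For $g\in C_c^\infty(\mathbb R;\mathbb C)$, let $S_g=g(f)\mu$. A nonzero compactly supported measure has an analytic Fourier transform, which is therefore nonzero almost everywhere.

**Lemma 4.1.** *Consider two continuous fields, a ball $U\subset\mathbb R^D$ and any function $R:U\to\mathbb C\setminus\{0\}$. Suppose that the functions*
$$Z_g=\widehat{S_g}-R\,\widehat{S'_g},\qquad g\in C_c^\infty,$$
*taken modulo null sets, span a space of finite dimension $N$. Then the two fields are translates of each other.*

*Proof.* Translate both minimum points to the origin. This multiplies $R$ and $Z_g$ by nonvanishing functions of $z$. By symmetry, assume that $t_*=\min f\le\min f'$.

We first write $R$ as a ratio of transforms of measures with small support. For $\epsilon>0$, the measures $S_g$ with $g$ supported in $(t_*-\epsilon,t_*+\epsilon)$ form an infinite-dimensional space. So some such $g$ has $Z_g=0$ and $S_g\ne0$. Put $T=S_g$ and $T'=S'_g$. Then $\widehat T=R\widehat{T'}$ almost everywhere, and hence $T'\neq0$. It follows that $\min f'=t_*$, and that the supports of $T$ and $T'$ shrink to the origin as $\epsilon\to0$.

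For an arbitrary $g$, set
$$E_g=T'*S_g-T*S'_g .$$
Then $\widehat{E_g}=\widehat{T'}Z_g$ almost everywhere on $U$. So $E_g=0$ if and only if $Z_g=0$, and the measures $E_g$ span a space of dimension $N$.

Call $t$ *bad* if every neighborhood of $t$ supports some $g$ with $Z_g\ne0$. Suppose that there are $2N+1$ bad points, and choose corresponding functions $g_1,\dots,g_{2N+1}$ with disjoint supports. The compact sets $f^{-1}(\operatorname{supp}g_l)$ are pairwise disjoint, and so are the sets $f'^{-1}(\operatorname{supp}g_l)$. Thus, for small $\epsilon$ and $r$, any ball of radius $r$ meets the supports of at most two of the measures $E_{g_l}$.

Continuous functions supported in such balls separate measures, so some $N$ of them separate the span of the $E_g$. Each $E_{g_l}$ is nonzero on at least one of these $N$ functions, and each function detects at most two of the $E_{g_l}$. This gives $2N+1\le2N$, a contradiction.

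There are therefore finitely many bad points. A partition of unity gives $Z_g=0$ whenever $g$ is supported away from them. As $f_*\mu$ and $f'_*\mu'$ have no atoms, dominated convergence extends this to all $g$.

Taking $g=1$ on both ranges gives $\widehat\mu=R\widehat{\mu'}$ almost everywhere on $U$. By analyticity,
$$\widehat{S_g}\,\widehat{\mu'}=\widehat{S'_g}\,\widehat\mu\quad\text{on }\mathbb R^D,\text{ for all }g.$$
In particular $S_g$ and $S'_g$ have the same mass. Let $g\ge0$ concentrate at $t_*$, normalized so that this mass is $1$. Both measures tend to the Dirac mass at $0$, so $\mu=\mu'$. Then $S_g=S'_g$ for all $g$, and $f=f'$. ∎

**Theorem 4.2.** *A law of the form (2) with $\eta=0$ determines its continuous field up to translation, and so determines the persistent homology of $f$. The weight $\pi>0$, the law of $\xi$, the number $k$ and the measures $G_j,W_j$ may all be arbitrary and unknown.*

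*Proof.* Put $m(z)=\pi\,\mathbb Ee^{iz\cdot\xi}$. Then
$$
\int e^{iz\cdot y}g(v)\,dP=m(z)\widehat{S_g}(z)+\sum_j\widehat{G_j}(z)\,W_jg.\tag{8}
$$
Given two representations of $P$, apply Lemma 4.1 with $R=m'/m$ on a small ball around $0$. ∎

Some hypothesis like the uniqueness of the minimum is needed. A noiseless sample of $M\times S^1$, with $f$ independent of the second factor, is also a sample of $M$ with noise on a circle. The two diagrams are different.

### 4.2 Uniform recovery and test functions

From now on $U=B(0,1/(2L))$. The sampling conditions give
$$1/(3L)\le|m(z)|\le1\quad\text{on }U,$$
because $\frac34\cos\frac12-\frac14>\frac13$.

**Proposition 4.3.** *Let $P_n,P_n'$ be $(k,\delta_n)$-laws of fields in $\mathcal F$, with $\delta_n\to0$ and $\Delta(P_n,P'_n)\to0$. Along a subsequence, the two sequences of fields converge to translates of each other, and $\Delta_z(P_n,P_n')\to0$ for almost every $z\in U$.*

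*Proof.* Pass to a subsequence along which the fields converge and $\Delta_z\to0$ on a set $U_0$ of full measure in $U$. Let $S_g,S'_g$ refer to the limit fields, and put $R_n=m_n'/m_n$. By (3) and (8), the kernel
$$(z,g)\mapsto\widehat{S_g}(z)-R_n(z)\widehat{S'_g}(z),\qquad z\in U_0,$$
is the sum of a kernel of rank at most $2k$ and a kernel tending to $0$ pointwise. Its minors of order $2k+1$ therefore tend to $0$.

Let $R(z)\ne0$ be the limit of $R_n(z)$ along a fixed free ultrafilter. The resulting kernel has rank at most $2k$, and Lemma 4.1 applies. ∎

Call $\varphi$ *observable* if $\varphi(x)=\int_UA(z)e^{iz\cdot x}dz$ for a bounded measurable $A$. Observable functions are dense among smooth functions for the norm $\|\cdot\|$. Indeed, letting $A$ approximate derivatives of the Dirac mass at $0$ produces all polynomials.

Given an observable $\varphi$ and two laws $P,P'$, define
$$
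\psi(y)=\int_U\frac{A(z)}{m'(z)}e^{iz\cdot y}dz,\qquad\tilde\varphi(x)=\int_UA(z)\frac{m(z)}{m'(z)}e^{iz\cdot x}dz .
$$
Then $\|\psi\|_\infty+\|\tilde\varphi\|\le C_\varphi$, and
$$
\pi'\,\mathbb E\psi(x+\xi')=\varphi(x),\qquad\pi\,\mathbb E\psi(x+\xi)=\tilde\varphi(x).\tag{9}
$$
By (3),
$$
\Big|\int\psi(y)g(v)\,d(P-P')\Big|\le C_\varphi(\|g\|_\infty+\|g'\|_1)\Delta.\tag{10}
$$
For $g=K((\cdot-u)/b)$, this bound does not depend on $b$. We can thus probe the values at a fine scale while probing the positions only at a fixed scale.

## 5 Inference under geometric and functional noise

Let $\omega(t)=t^\theta$, with $\theta$ as in (1). When $s=d-2$, where $\theta=1/2$, take instead $\omega(t)=(t\log(e+1/t))^{1/2}$.

**Theorem 5.1 (Stability).** *Let $(M,f,\mu)$ and $(M',f',\mu')$ belong to $\mathcal F(s,L)$.*

*(a) If $s\ge d/2$, then for any $\delta$-sensor laws $P,P'$ of these fields,*
$$\bar d_B(\operatorname{Dgm}f,\operatorname{Dgm}f')\le C\big(\delta+\omega(\Delta(P,P'))\big).$$

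*(b) If $s>d/2+12k+4$, then for any $(k,0)$-laws $P,P'$ of these fields,*
$$\bar d_B(\operatorname{Dgm}f,\operatorname{Dgm}f')\le C_k\,\Delta(P,P')^{4/(d+12k+2)}.$$

The two laws may have different noise and different outliers.

*Proof.* Suppose that the inequality fails for every constant. Then there is a sequence of pairs along which the right side, without its constant, is negligible compared with the left side. We omit the index and pass to subsequences freely.

Since $\bar d_B\le1$, we have $\Delta\to0$ and $\delta\to0$, so Proposition 4.3 applies. Translate the primed fields by a fixed vector and $\xi'$ by its opposite. This leaves $P'$ unchanged and at worst triples $L$. We may thus assume that both sequences of fields have the same limit $(M_\infty,f_\infty,\mu_\infty)$.

By Lemmas 2.2 and 2.3, the bottleneck distance is $|h|$, where
$$h=f'(p')-f(p)\to0,\qquad h\ne0,$$
for critical points $p,p'$. These converge to the same critical point $p_\infty$, since the critical values of $f_\infty$ are distinct.

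We apply (4) at the level $u=f(p)$ with $b\to0$. All other critical values are at distance at least $1/(2L)$ from $u$. They contribute $O_\varphi(b^J)=o(\varrho(b))$, because the $K_j$ are Schwartz functions.

**Part (a).** Given $X$, the variables $Y$ and $V$ are independent. By (9),
$$
\operatorname{Cov}_P(\psi(Y),g(V))=\mathbb E_\eta\int g(f+\eta)\,(\tilde\varphi-\mu\tilde\varphi)\,d\mu,\tag{11}
$$
where the covariance is bilinear. The same holds for $P'$ with $\varphi$ in place of $\tilde\varphi$. The outlier laws have disappeared. By (3) and (10), for $g=K((\cdot-u)/b)$ the two covariances differ by at most $C_\varphi\Delta$.

We next check that $\|\tilde\varphi-\varphi\|\to0$. Compute in the same way the covariance of $e^{iz\cdot Y}$ with a fixed $g\in C_c^\infty$ equal to the identity on $[-2L,2L]$. This gives, for almost every $z\in U$,
$$(m(z)-m'(z))\int e^{iz\cdot x}(f_\infty-\mu_\infty f_\infty)\,d\mu_\infty\to0 .$$
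The integral is nonzero almost everywhere. Hence $m/m'\to1$ almost everywhere, and dominated convergence gives the claim.

*Choice of the test functions.* Distinct powers of $\lambda$ are linearly independent on $(1,2)$, so we can choose $\kappa$ with
$$\int\kappa\,\lambda^{-d/2-j}d\lambda=0\quad(0\le j<J),\qquad\int\kappa\,\lambda^{1-d/2}d\lambda=1 .$$
Then $|K_j(t)|\le C|t|$ for all $j<J$. Also $|K_0(t)|\ge|t|/2$ for $|t|\le t_0$, where $t_0\in(0,1]$ is a constant.

For a small fixed $\tau$, choose an observable $\varphi$ with $\|\varphi-\chi((\cdot-p_\infty)/\tau)\|\le\tau$. Eventually,
$$
\varphi-\mu'\varphi=\chi((\cdot-p')/\tau)+O(\tau),\qquad\tilde\varphi-\mu\tilde\varphi=\chi((\cdot-p)/\tau)+O(\tau)\tag{12}
$$
in the norm $\|\cdot\|$.

*Comparison.* Suppose that $b\to0$ and $|h|\le t_0b$, and insert (4) into (11).

- For the primed field, the term $j=0$ at $p'$ has modulus at least $b^{d/2-1}(c|h|-C\delta)$.
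- The terms $j\ge1$ at $p'$ are $O_\varphi(b^{d/2}(|h|+\delta))$.
- For the unprimed field, all terms at $p$ are $O_\varphi(b^{d/2-1}\delta)$.

Since $\delta=o(|h|)$, we eventually have
$$
c_0|h|\,b^{d/2-1}\le C_\varphi\Delta+B\varrho(b),\tag{13}
$$
where $c_0>0$ does not depend on $\tau$, and $B$ is a constant depending on $\varphi$. If $s<d-2$, then (5) and (12) allow $B=C(\tau^{d-2-s}+\tau)$. In that case we fix $\tau$ so small that $B\le c_0t_0/2$.

*Choice of the bandwidth.* For $d=1$, take $b=|h|/t_0$. As $\sigma>1/2$, inequality (13) gives $|h|^{1/2}\le C_\varphi\Delta$.

For $d\ge2$, define $b$ by $|h|=\Lambda b^{\sigma+1-d/2}$, where
$$
\Lambda=\begin{cases}t_0&\text{if }s<d-2,\\ (2B/c_0)\log(1/|h|)&\text{if }s=d-2,\\ 2B/c_0&\text{if }s>d-2.\end{cases}
$$
Then $b\to0$, and $|h|/b=\Lambda b^{\sigma-d/2}$ is eventually at most $t_0$. In the first case this uses $\sigma=s\ge d/2$. In the other two it uses $\sigma-d/2=(s-2)/2>0$.

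In each case $B\varrho(b)$ is at most half the left side of (13). Therefore
$$\Lambda^{1-1/\theta}|h|^{1/\theta}=\Lambda b^\sigma\le C_\varphi\Delta .$$
In all dimensions we obtain $|h|\le C_\varphi\,\omega(\Delta)$. This contradicts the choice of the sequence.

**Part (b).** Covariances no longer remove the outliers, so we use a rank argument. Let $N=2k+1$ and $b=|h|^{1/2}$. For $l=1,\dots,N$, choose $\kappa_l$ such that $\int\kappa_l\lambda^{q-d/2}d\lambda=\mathbf 1_{q=l}$ for all integers $|q|\le J$. The associated kernels satisfy
$$K^{(l)}_j(t)=\frac{(it)^{l+j}}{(l+j)!}+O(|t|^J)\qquad(|t|\le1).$$

Along a subsequence, the functionals $A_{p',0},\dots,A_{p',N-1}$ converge. Their limits have distinct orders, so they are linearly independent. Choose observable $\varphi_1,\dots,\varphi_N$ such that the matrix $\mathsf B=(A_{p',j}(\varphi_q))_{j,q}$ has an invertible limit.

Consider the $N\times N$ matrix with entries
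$$\int\psi_q(y)\,K^{(l)}\big((v-u)/b\big)\,d(P'-P).$$
By (10) it is $O(\Delta)$. The outliers contribute a matrix of rank at most $2k<N$. So the contribution of the inliers has smallest singular value $O(\Delta)$.

We compute this contribution with (9) and (4). The terms at $p$ vanish, since $K_j^{(l)}(0)=0$. What remains is
$$
\operatorname{diag}_l\big(b^{d/2}(ih/b)^l\big)\Big[\mathsf H\operatorname{diag}_j\big((ih)^j\big)\mathsf B+O(|h|^N)\Big]+O(\varrho(b)),
$$
where $\mathsf H_{lj}=1/(l+j)!$ for $1\le l\le N$ and $0\le j<N$. The matrix $\mathsf H$ is invertible: after row $l$ is multiplied by $(l+N-1)!$, its columns are polynomials in $l$ of degrees $N-1,\dots,0$.

The main term thus has smallest singular value at least $cb^{d/2+N}|h|^{N-1}=cb^{d/2+6k+1}$. The hypothesis on $s$ gives $\sigma>d/2+6k+1$, so the remainder is negligible. Hence $|h|^{(d+12k+2)/4}=O(\Delta)$, again a contradiction. ∎

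Now let $P_n$ be the empirical measure of the data.

> **Minimum distance estimator**
> 1. Among the fields in $\mathcal F$ and their $\delta$-sensor laws $P'$, choose a pair that minimizes $\Delta(P_n,P')$ to within $1/n$.
> 2. Return the diagram $\widehat{\operatorname{Dgm}}$ of the chosen field.

**Theorem 5.2.** *Let $s\ge d/2$. Draw $n$ independent observations from a $\delta$-sensor law of a field in $\mathcal F(s,L)$, and let an adversary replace at most $\varepsilon n$ of them. Then*
$$\mathbb E\,\bar d_B(\widehat{\operatorname{Dgm}},\operatorname{Dgm}f)\le C\big(\delta+\omega(n^{-1/2}+\varepsilon)\big).$$
*For $(k,0)$-laws and $s>d/2+12k+4$, the analogous estimator has risk at most $C_k(n^{-1/2}+\varepsilon)^{4/(d+12k+2)}$.*

*Proof.* Let $P_n^0$ be the empirical measure before the adversary acts. For fixed $z$, symmetrize with random signs, condition on the sample, sort it by value, and apply Doob's maximal inequality. This gives $\mathbb E\Delta_z(P_n^0,P)^2\le C/n$, and hence $\mathbb E\Delta(P_n^0,P)^2\le C/n$.

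The chosen law satisfies
$$\Delta(P,P')\le2\Delta(P_n^0,P)+C\varepsilon+1/n.$$
Apply Theorem 5.1 and the inequality $\omega(t)\le\omega(t_1)(1+t/t_1)^2$ with $t_1=n^{-1/2}+\varepsilon$. The second claim follows in the same way. The bounds are pathwise, so they hold for every choice of near-minimizer, with outer expectation if necessary. ∎

The noise level need not be known. When $\varepsilon=0$, take the smallest integer $L$ for which some admissible law lies within $n^{-1/2}\log n$ of $P_n$. With probability tending to one, this integer is at most the true $\lceil L\rceil$. As the classes are nested, the error is then $O(\delta+\omega(n^{-1/2}\log n))$.

## 6 Optimality

In this section $\xi$ is a centered isotropic Gaussian of any fixed, known, positive variance. Let $\gamma_x$ be the density of $x+\xi$. Let $g_0\propto e^{-|\cdot|}$ be a probability density on $\mathbb R^D$, and put $\mathcal H=L^2(1/g_0)$. The norm of $\mathcal H$ dominates the $L^1$ norm, and $x\mapsto\gamma_x$ is a smooth map into $\mathcal H$.

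For a field, let $Q(t)\in\mathcal H$ be the density of $f_*(\gamma_x\,\mu(dx))$. It is the joint density of $(X+\xi,f(X))$. For two fields, set
$$\mathcal T=\int\|Q_1(t)-Q_0(t)\|_{\mathcal H}\,dt .$$
This bounds the total variation distance between their outlier-free laws.

**The base field.** Take a smoothly embedded sphere with a flat piece, and its uniform measure. Choose a Morse function with distinct critical values that has prescribed forms on three small disjoint balls in the flat piece. In centered coordinates and up to additive constants, these forms are
$$|x|^2,\qquad x_1,\qquad q(x)=x_1x_2+x_3^2+\dots+x_d^2.$$
The last is needed only when $d\ge5$. Assume that $L$ is large enough for $\xi$ to be admissible, and for $\mathcal F$ to contain all small $C^s\times C^{s-1}$ perturbations of this function and density.

**Proposition 6.1.** *For all small $h>0$, there are two fields in $\mathcal F$ on this manifold whose diagrams are at distance $h$ and for which:*

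1. *$\mathcal T\le Ch^{1/\theta}$, if $s\ge d-2$;*
2. *$\mathcal T\le C_{\theta'}h^{1/\theta'}$ for any prescribed $\theta'>\theta$, if $d/2\le s<d-2$;*
3. *$\mathcal T\le C_Nh^N$ for any prescribed $N$, if $s<d/2$.*

*Proof.* In each construction the two functions differ by at most $h$, and exactly one critical value moves, by $h$. By Lemma 2.3, the diagrams are then at distance $h$.

**Case 1.** We raise the minimum $|x|^2$. Let $h=cr^s$ with $c$ small, and replace $u=|x|^2$ by $t=u+h\chi_0(u/r^2)$. Here $\chi_0$ is smooth, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. This perturbation is small in $C^s$.

The ball $|x|\le r$ contributes $Ct_+^{d/2-1}\Gamma(t)$ to $Q_0(t)$, where $\Gamma(u)$ is the average of $\gamma_x$ over $|x|^2=u$. This average is smooth and even in the radius, so it is Lipschitz in $u$. The contribution to $Q_1(t)$ is $Cu(t)^{d/2-1}\Gamma(u(t))u'(t)$ for $t>h$, and zero otherwise.

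For $h<t\le r^2/2$ we have $u(t)=t-h$. For $r^2/2\le t\le r^2$ we have $u(t)=t+O(h)$ and $u'(t)=1+O(h/r^2)$. Integration gives $\mathcal T\le Chr^{d-2}\le Ch^{1/\theta}$ for $d\ge2$. For $d=1$ it gives $\mathcal T\le C(h^{1/2}+h/r)\le Ch^{1/2}$.

**Cases 2 and 3.** Here $d\ge5$. We raise the saddle $q$, and then change the sampling density nearby to restore many moments of every level set. An exact quadric satisfies a polynomial equation that would reveal the change, so we first bend the level sets of both fields.

*The two functions.* Fix a small $\nu>0$ and then a large integer $m$. Constants may depend on both. Put
$$r=h^\nu,\qquad a=r^{s-1},\qquad\vartheta=h/r^{s+1},$$
and use the coordinate $y=x/r\in\mathbb R^d$. Let $\beta\ge0$ be smooth, supported in $\{2<|y|<4\}$ and positive on $\{|y|=3\}$. Let $\Omega$ be smooth, supported in $\{1<|y|<5\}$ and equal to $\exp(y_3)$ on $\operatorname{supp}\beta$. Define
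$$F_0=q+a\Omega,\qquad F_1=F_0+a\vartheta\chi,$$
and replace $q(x)$ by $r^2F_0(x/r)$ and $r^2F_1(x/r)$ respectively. Both perturbations tend to $0$ in $C^s$. The saddle values differ by $r^2a\vartheta=h$.

*A basis for the moments.* Let $\alpha=(j,H)$ range over the integers $0\le j\le m$ and the monomials $H$ of degree at most $m$ that are not divisible by $y_1y_2$. Set
$$e_\alpha(y,t)=\Big(\frac{t-q(y)}a\Big)^jH(y).$$
Write $y''=(y_3,\dots,y_d)$, so that $y_1y_2=q-|y''|^2$. Repeated substitution shows that every polynomial in $y$ of degree at most $m$ is a combination of the $e_\alpha$, with coefficients polynomial in $(t,a)$.

On the graph of $F_0$ over $\operatorname{supp}\beta$, we have $e_\alpha=\exp(jy_3)H(y)$. These functions are linearly independent on any nonempty open piece of $\{q=t\}$. To see this, substitute $y_1=(t-|y''|^2)/y_2$. The monomials $H$ become linearly independent rational functions, as one checks by comparing powers of $y_2$. The functions $\exp(jy_3)$ are linearly independent over the rational functions.

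Let $\mathsf G(t)$ be the matrix of densities of $(F_0)_*(\beta e_\alpha e_{\alpha'}dy)$, with the $e_\alpha$ evaluated on this graph. It is smooth in $(t,a)$. At $a=0$ it is positive definite for $|t|\le3$, since each such level set of $q$ meets $\{|y|=3\}$. So for small $a$, $\mathsf G^{-1}$ and its derivatives are bounded on $[-3,3]$.

*The moment defect.* Let $\Sigma_0=(\mathrm{id},F_1)_*dy-(\mathrm{id},F_0)_*dy$, a signed measure carried by $\{|y|\le1\}$. Let $I_\alpha(t)$ be the density of the $t$-marginal of $e_\alpha\Sigma_0$. It is supported in $[-2,2]$, and
$$
\widehat{I_\alpha}(\lambda)=\begin{cases}\vartheta^j\displaystyle\int\chi^jH\,e^{i\lambda(q+a\vartheta\chi)}dy&(j\ge1),\\[2mm]\displaystyle\int H\big(e^{i\lambda(q+a\vartheta\chi)}-e^{i\lambda q}\big)dy=i\lambda\int_0^{a\vartheta}\!\!\int\chi H\,e^{i\lambda(q+v\chi)}dy\,dv&(j=0).\end{cases}
$$
For small $v$, the phase $q+v\chi$ has a single critical point, which is nondegenerate and has value $v$. Write $\langle\lambda\rangle=1+|\lambda|$. By stationary phase, $\widehat{I_\alpha}$ is $\vartheta$ times an average over $v$ of functions $e^{i\lambda v}g_v(\lambda)$ with
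$$
|g_v(\lambda)|+\langle\lambda\rangle|g_v'(\lambda)|\le C\langle\lambda\rangle^{1-d/2}.\tag{14}
$$
We also have
$$|\widehat{I_\alpha}(\lambda)|\le C\langle\lambda\rangle^{-d/2}.\tag{15}$$
For $j=0$, this follows by inserting a cutoff equal to $1$ on the unit ball and treating the two exponentials separately.

We now extract from the vector $I=(I_\alpha)$ a part $I^\flat$, supported in $(-3,3)$, with $\|I^\flat\|_{C^{s-1}}\le Cr^s$. We use the bound $\|g\|_{C^{s-1}}\le C\int\langle\lambda\rangle^{s-1}|\widehat g|\,d\lambda$.

In Case 3, take $I^\flat=I$. Fix $0<\iota<\min(1,d/2-s)$. By (14) and (15), $|\widehat I|\le C\vartheta^\iota\langle\lambda\rangle^{\iota-d/2}$. Hence $\|I\|_{C^{s-1}}\le C\vartheta^\iota\le Cr^s$ if $\nu$ is small enough.

In Case 2, define $\Lambda\ge1$ by $\vartheta\Lambda^{s+1-d/2}=r^s$. Cut off $\widehat I$ smoothly at frequency $\Lambda$. Multiply the resulting function of $t$ by a cutoff that equals $1$ on $[-2,2]$ and is supported in $(-3,3)$. This defines $I^\flat$, and (14) gives the required norm.

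To bound the rest, use the inequality $\|g\|_1\le C\|\widehat g\|_2^{1/2}\|\widehat g\,'\|_2^{1/2}$ after removing the translation $e^{i\lambda v}$. By (14), the dyadic piece at frequency $2^l\Lambda$ has $L^1$ norm at most $C\vartheta(2^l\Lambda)^{1-d/2}$. Summing over $l\ge0$ gives
$$
\|I-I^\flat\|_1\le C\vartheta\Lambda^{1-d/2}\le C\Lambda^{-s}=C\big(h/r^{2s+1}\big)^{1/\theta}.\tag{16}
$$

*The two densities.* Define
$$w(y)=-\beta(y)\sum_\alpha e_\alpha(y,F_0(y))\,(\mathsf G^{-1}I^\flat)_\alpha(F_0(y)).$$
The first field keeps the uniform density. For the second, multiply it by $1+w(x/r)$, a perturbation of $C^{s-1}$ norm $O(r)$.

Since $F_0=F_1$ on $\operatorname{supp}\beta$, the rescaled graph measures of the two fields differ by a bounded multiple of
$$\Sigma=\Sigma_0+(\mathrm{id},F_0)_*(w\,dy).$$
By construction, the $t$-marginal of $e_\alpha\Sigma$ has density $I_\alpha-I_\alpha^\flat$.

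Expand $\gamma_{ry}$ in $\mathcal H$ as a polynomial of degree $m$ in $y$ plus $O(r^{m+1})$, and express the polynomial through the $e_\alpha$. As $\Sigma$ has bounded support and bounded total variation,
$$\mathcal T\le C\big(\|I-I^\flat\|_1+r^{m+1}\big).$$
The mass of the second measure differs from $1$ by at most this amount, so normalizing it changes only $C$.

In Case 3 the first term vanishes, and we take $m\ge N/\nu$. In Case 2, we take $\nu$ small in (16) and then $m$ large. ∎

The function itself can be hidden at every finite smoothness.

**Proposition 6.2.** *Let $d\ge2$. For small $h$, there are two fields in $\mathcal F$ with the same $M$ and $\mu$, such that $\|f_+-f_-\|_\infty\ge h$ and $\mathcal T\le C_Nh^N$ for every $N$.*

*Proof.* Work in the ball where the base function $f$ is $x_1$, and rescale $\chi$ to be supported there. Let $h=r^{s+1}$ and
$$\Theta_\pm(x)=\big(x_1\pm h\chi(x)\cos(x_2/r),x_2,\dots,x_d\big),\qquad f_\pm=f\circ\Theta_\pm^{-1}.$$
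These are perturbations of size $O(r)$ in $C^s$, and $|f_+(0)-f_-(0)|=2h$.

Write $x'=(x_2,\dots,x_d)$. A change of variables shows that $Q_+(t)-Q_-(t)$ is a constant times $\int Z(t,x',x_2/r)\,dx'$, where
$$Z(t,x',\phi)=\sum_\pm\pm\,\gamma_{(t\pm h\chi\cos\phi,\,x')}\,(1\pm h\,\partial_1\chi\cos\phi).$$
This function has derivatives bounded uniformly in $h$ and compact support in $(t,x')$. It is periodic in $\phi$ and changes sign under a half-period shift, so it has mean zero. Each integration by parts in $x_2$, using the mean-zero primitive in $\phi$, gains a factor $r$. ∎

**Theorem 6.3.** *Let $L$ be large and $\delta,\varepsilon\in[0,1]$. Let $\mathcal R$ be the minimax risk for the loss $\bar d_B$ over $\delta$-sensor laws of fields in $\mathcal F(s,L)$, with $n$ observations of which $\varepsilon n$ may be replaced. The following bounds hold even if $M$ and the Gaussian law of $\xi$ are known.*

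1. *If $s\ge d-2$, then $\mathcal R\ge c\,(\delta+(n^{-1/2}+\varepsilon)^\theta)$.*
2. *If $d/2\le s<d-2$, then $\mathcal R\ge c_{\theta'}(\delta+(n^{-1/2}+\varepsilon)^{\theta'})$ for every $\theta'>\theta$.*
3. *If $s<d/2$, then $\mathcal R\ge c_Nn^{-1/N}$ for every $N$, even with exact values and no outliers.*
4. *If $d\ge2$, the minimax risk for estimating $f$ in sup norm is at least $c_Nn^{-1/N}$ for every $N$, even with exact values and no outliers.*

*Proof.* We use Le Cam's two-point bound. If two targets are at distance at least $h$ and the laws of the data are within $1/2$ in total variation, then every estimator has risk at least $h/4$ at one of them.

For claims 3 and 4, choose $h$ so that $\mathcal T\le1/(2n)$ in Propositions 6.1 and 6.2.

For the term $\delta$, compare $(f,\eta=0)$ with $(f+\delta,\eta=-\delta)$. The data have the same law, and the infinite bars differ by $\delta$.

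For the term in $n$, take the fields of Proposition 6.1 with $\mathcal T\le cn^{-1/2}$, and write $Z=Q_1-Q_0$. Let $\pi_1=\pi_2=1/2$, let $G$ have density $g_0$, and let $W$ have density $w_0(t)=\|Z(t)\|_{\mathcal H}/\mathcal T$. Both sensor laws have density at least $g_0w_0/4$. Their difference is
$$\frac14\Big(Z+g_0\int Z\,dy+w_0\int Z\,dt\Big).$$
Each of the three terms has norm at most $\mathcal T$ in $L^2(1/(g_0w_0))$. The $\chi^2$ divergence is thus at most $9\mathcal T^2/4$. For small $c$, the laws of $n$ observations are within $1/2$ in total variation.

For the term in $\varepsilon$, take $\mathcal T\le\varepsilon/4$ and couple the two outlier-free samples optimally, point by point. By Markov's inequality, they differ in at most $\varepsilon n$ places with probability at least $3/4$. On that event the adversary can turn the first sample into the second. ∎

Theorems 5.2 and 6.3 establish the table of the introduction. The exact subpolynomial factor for $d/2\le s\le d-2$ and the best exponent in Theorem 5.1(b) remain open.
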